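\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts}
\usepackage{amsmath}
\spnewtheorem{assumption}{Assumption}{\bf}{\it}
\newcommand{\E}{\mathbf E}
\newcommand{\Wel}{\operatorname{Wel}}
\newcommand{\ratio}{\operatorname{ratio}}
\begin{document}

\title{Relative Social Welfare of Voting Schemes That Read Only $s$ Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that $n$ voters score $m$ candidates, each on a scale normalized to run from $0$ to $1$. Lee's truthful scheme obtains an $\Omega(m^{-2/3})$ fraction of the welfare of range voting from a single random ballot. We ask what can be obtained from $s$ ballots when truthfulness is not required. For all $m$, all $s$ and $n\ge ms$ we find the best ratio up to absolute constant factors, both for cardinal and for ordinal schemes. The cardinal ratio is $\Theta(s^{1/2}m^{-2/3})$ for $s\le m^{1/3}$. It then follows an infinite sequence of different power laws and becomes constant at $s=\Theta(m\log m)$. The ordinal ratio is $\Theta(s^{1/6}m^{-2/3})$ for $s\le m^{1/4}$ and reaches its final order $m^{-1/2}$ at $s=\Theta(\sqrt m\log m)$. When all scores are $0$ or $1$, the cardinal bound remains tight and is attained by truthful schemes.
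\end{abstract}

\section{Introduction}
\label{intro}

A voting scheme turns the ballots of $n$ voters into one winner among $m$ candidates, possibly at random. By the theorem of Gibbard \cite{Gib73} and Satterthwaite \cite{Sat75}, a deterministic truthful scheme with three or more possible winners is a dictatorship. Randomized schemes leave more room \cite{Gib77}, and we can compare them by the welfare they produce.

For this purpose voter $i$ gives each candidate $a$ a score $u_i(a)$. The social welfare of $a$ on the profile $\mathbf u=(u_1,\dots,u_n)$ is $\Wel(a,\mathbf u)=\sum_i u_i(a)$. We use the normalization of Lee \cite{Lee}, which allows ties.

\begin{assumption}[Preference Assumption]
\label{ass}
Every voter's lowest score is $0$ and her highest score is $1$.
\end{assumption}

Range voting elects a candidate of maximum welfare. The relative social welfare of a scheme $J$ is the fraction of that maximum which $J$ guarantees:
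$$
\ratio(J)=\inf_{\mathbf u}\frac{\E[\Wel(J(\mathbf u),\mathbf u)]}{\max_a\Wel(a,\mathbf u)} .
$$

Filos-Ratsikas and Miltersen \cite{FM} gave a truthful scheme of ratio $\Omega(m^{-3/4})$. For large electorates they proved the upper bound $O(m^{-2/3})$ for truthful schemes that are ordinal (use only the rankings), and for mixtures of truthful schemes that each depend on one voter. Lee \cite{Lee} matched this bound. His scheme draws one voter and elects either her favorite or a random one of her top $\lfloor m^{1/3}\rfloor$ candidates. Later, Ebadian, Kahng, Peters and Shah \cite{EKPS} showed that the best ordinal scheme has ratio $\Theta(m^{-1/2})$ when it sees all rankings and need not be truthful.

Lee's scheme ignores all ballots but one. His classification of schemes also contains ordinal schemes that depend on two voters, which he calls duple (Gibbard's duples have two \emph{candidates}). This suggests a question. What is a second ballot worth, and more generally, what is the best ratio of a scheme that reads only $s$ ballots?

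Sampling of voters has been studied for predicting winners \cite{BD}, for metric costs \cite{FGMP,AFP} and for proportional representation \cite{Keh}. The closest work is by Bhaskar, Kumar and Pyne \cite{BKP}. They assume that each voter's scores sum to one, count queries for single scores, and obtain nearly tight bounds for reaching a constant ratio. In our model a Chernoff bound shows that $O(m\log m)$ ballots give a constant ratio. For much smaller $s$ we cannot estimate welfare at all, since the sample may well contain no supporter of the best candidate. We know of no earlier tight bounds in that range.

In this paper we answer the question for every $s$, up to absolute constant factors, provided that $n\ge ms$. With no truthfulness requirement, the best ratio is of order
$$
\max_{d\ge1}\ \min\left\{m^{-1/d},\ m^{-\frac{2}{d(d+1)}}\left(\frac{s}{dm}\right)^{\frac{d-1}{d+1}}\right\},
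$$
and there is a similar formula for ordinal schemes. The formal statement is Theorem \ref{main} in Section \ref{pos}. On a logarithmic scale each answer is a broken line with infinitely many corners. The table shows the corners, one for each fixed $k\ge2$, and the point after which more ballots stop improving the order of the ratio.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccccc}
\hline
 & & $k=2$ & $k=3$ & $k=4$ & general $k$ & saturation\\
\hline
cardinal & $s$ & $1$ & $m^{1/3}$ & $m^{1/2}$ & $m^{1-2/k}$ & $m\log m$\\
 & ratio & $m^{-2/3}$ & $m^{-1/2}$ & $m^{-2/5}$ & $m^{-2/(k+1)}$ & $1$\\
\hline
ordinal & $s$ & $1$ & $m^{1/4}$ & $m^{1/3}$ & $m^{\frac{k-2}{2k-2}}$ & $\sqrt m\log m$\\
 & ratio & $m^{-2/3}$ & $m^{-5/8}$ & $m^{-3/5}$ & $m^{-\frac{k+2}{2k+2}}$ & $m^{-1/2}$\\
\hline
\end{tabular}
\end{center}

The two known rates are thus the two ends of the ordinal curve. At one end, Lee's scheme is optimal up to a constant among all schemes that read a bounded number of ballots, including cardinal and manipulable ones. At the other end, $\Theta(\sqrt m\log m)$ rankings are necessary and sufficient for the rate of \cite{EKPS}.

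Our schemes are explicit and work for every $n$. For general scores we do not claim that they are truthful. In Section \ref{dis} we show that the cardinal ones are truthful for voters with scores in $\{0,1\}$. On that domain the formula above is therefore also the order of the best truthful ratio.

\section{Preliminaries and Notation}
\label{pre}

\subsection{Voting Systems and Social Welfare}

The candidates form the set $M=\{1,\dots,m\}$, where $m\ge2$. Let $V$ be the set of functions $u:M\to[0,1]$ that satisfy Assumption \ref{ass}. A lottery is a probability distribution on $M$, and a scheme maps $V^n$ to lotteries. We write $\langle p,u\rangle=\sum_a p(a)u(a)$.

When a profile $\mathbf u$ is fixed, $a^*$ is a candidate of maximum welfare and $w=\Wel(a^*,\mathbf u)/n$. The \emph{value} of a lottery $p$ is
$$
v(p)=\frac{\sum_a p(a)\Wel(a,\mathbf u)}{\Wel(a^*,\mathbf u)}\ \ge\ p(a^*),
$$
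and $\ratio(J,\mathbf u)$ is the value of $J(\mathbf u)$. A \emph{random ballot} is the preference function $u$ of a uniformly random voter. Random ballots are always drawn independently, with replacement. They satisfy $\E[u(a^*)]=w$ and $\E\langle p,u\rangle=w\,v(p)$.

The uniform lottery is denoted by $p_0$. Each voter's scores add up to at least $1$, so
\begin{equation}
\label{unif}
v(p_0)\ge\frac1{mw}.
\end{equation}

\subsection{Classification of Voting Schemes}

A scheme is \emph{ordinal} if it depends on each ballot only through the weak order that the ballot induces on $M$. It is \emph{truthful} if no voter can ever raise her expected score of the winner by reporting another element of $V$.

For an integer $s\ge1$, a scheme is \emph{$s$-lateral} if it is a convex combination of schemes that each depend on the ballots of at most $s$ fixed voters. In particular a scheme that draws at most $s$ random ballots is $s$-lateral. If an $s$-lateral scheme is ordinal, we may take its components to be ordinal too. Indeed, replacing every ballot by a fixed representative of its weak order does not change the scheme.

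Let $R(m,n,s)$ be the supremum of $\ratio(J)$ over $s$-lateral schemes. Let $R^{\mathbf O}(m,n,s)$ be the supremum over ordinal $s$-lateral schemes. We call these the cardinal case and the ordinal case.

\subsection{Some Mechanisms}
\label{mech}

The ordinal mechanisms use the following operation on a lottery $p$, a ballot $u$ and a number $\theta\in(0,1]$. List the candidates by decreasing score, breaking ties by name. In this order, assign them consecutive subintervals $I_a$ of $[0,1]$ of lengths $p(a)$. Define the lottery
$$
T_\theta(p,u)(a)=\frac{|I_a\cap[0,\theta]|}{\theta}.
$$
In words, the voter keeps the best $\theta$-fraction of $p$. For $\theta>1$ put $T_\theta(p,u)=p$. For example, $T_{q/m}(p_0,u)$ is uniform on the top $q$ candidates, which is the building block of \cite{FM,Lee}. Comparing a candidate with a voter's quantiles of a lottery is an idea from the work on stable committees \cite{CJMW,JMW} on which \cite{EKPS} builds.

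The first two mechanisms have integer parameters $d\ge2$ and $t\ge1$. They draw $d-1$ batches of $t$ random ballots and compute lotteries $p_1,\dots,p_{d-1}$. Then they elect from $p_j$, with $j$ uniform in $\{0,\dots,d-1\}$.
\begin{itemize}
\item \textsc{Poll}. Let $c_l(a)$ be the total score of $a$ in batch $l$. Then $p_j(a)$ is proportional to $c_1(a)\cdots c_j(a)$. If this product is zero for all $a$, then $p_j=p_0$.
\item \textsc{Cut}, with thresholds $\theta_0,\dots,\theta_{d-2}>0$. The lottery $p_{j+1}$ is the average of $T_{\theta_j}(p_j,u)$ over the ballots $u$ of batch $j+1$.
\end{itemize}
The other two draw random ballots $u^1,\dots,u^s$ and compute lotteries $p_1,\dots,p_s$. They elect from $p_j$, with $j$ uniform in $\{0,\dots,s-1\}$.
\begin{itemize}
\item \textsc{SoftPoll}, with parameter $\beta>0$. Here $p_j(a)$ is proportional to $\prod_{l\le j}(1+\beta u^l(a))$.
\item \textsc{SoftCut}, with parameters $\eta,\theta>0$. Here $p_{j+1}=\bigl(p_j+\eta T_\theta(p_j,u^{j+1})\bigr)/(1+\eta)$.
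\end{itemize}
\textsc{Poll} is a sampled relative of the power mechanism of \cite{FTZ}. \textsc{SoftPoll} is the standard multiplicative weights method, in the product form of \cite{CMS}, stopped at a random time.

\subsection{The Two Rates}

For an integer $d\ge1$ we always write $b=d(d-1)/2$. Put
$$
\begin{array}{lll}
\kappa_d=1,\quad & \psi_d=m^{-1/d}\quad & \textrm{in the cardinal case,}\\[2pt]
\kappa_d=s/d,\quad & \psi_d=m^{-d/(2d-1)}\quad & \textrm{in the ordinal case,}
\end{array}
$$
and in both cases
$$
\varphi_d=\left(\frac1{m\kappa_d^{\,d-1}}\Bigl(\frac s{dm}\Bigr)^{b}\right)^{1/(b+d)} .
$$
For $\rho>0$ we then have
\begin{equation}
\label{equiv}
\rho\le\varphi_d\quad\Longleftrightarrow\quad m\rho^d\kappa_d^{\,d-1}\le\Bigl(\frac s{d\rho m}\Bigr)^{b},
\end{equation}
and the same holds with both inequalities reversed.

We denote $\max_{d\ge1}\min\{\psi_d,\varphi_d\}$ by $F(m,s)$ in the cardinal case and by $G(m,s)$ in the ordinal case. The maximum exists because $\varphi_d\to0$ as $d\to\infty$. Taking $d=1$ shows that $F,G\ge1/m$. The formula in the introduction is $F$.

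\section{Negative Result for $s$-Lateral Schemes}
\label{neg}

In our hard profiles the welfare comes from a small party. Each member approves candidate $a$ with an unknown probability $X_a$, and some candidate is likely to have $X_a=1$. A scheme that has met $j$ members can do no better than to pick a candidate approved by all of them. We first construct a distribution for $X_a$ that makes this choice as poor as we wish, for all $j$ at once.

Call a sequence $q_0\le q_1\le\cdots$ in $(0,1]$ \emph{admissible} if it equals $1$ from some index on.

\begin{lemma}
\label{prior}
For every admissible sequence there is a random variable $X$ with finitely many values, all in $(0,1]$, such that
$$
\Pr[X=1]\ge\frac12\prod_{j\ge0}q_j
\qquad\textrm{and}\qquad
\E[X^{j+1}]\le6q_j\,\E[X^j]\quad\textrm{for all } j\ge0 .
$$
\end{lemma}

\begin{proof}
Round each $q_j$ up to a power of two $\hat q_j$, so that $q_j\le\hat q_j\le\min\{1,2q_j\}$. Let $\Xi$ be the set of values of the $\hat q_j$. Let $X$ take the value $\xi\in\Xi$ with probability proportional to
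$$
\nu(\xi)=\prod_{l\ge0}\frac1{\max\{\xi,\hat q_l\}} .
$$
If $\xi<\xi'$ are consecutive in $\Xi$, then $\xi/\xi'\le1/2$ and
$$
\nu(\xi')=\nu(\xi)\,(\xi/\xi')^{K(\xi)},\qquad\textrm{where } K(\xi)=\#\{l:\hat q_l\le\xi\}\ge1 .
$$
So the total weight is at most $2\nu(\hat q_0)=2/\prod_l\hat q_l$. Since $\nu(1)=1$, the first claim follows.

Now fix $j$. Passing from $\xi$ to $\xi'$ multiplies $\nu(\xi)\xi^{j+1}$ by $(\xi/\xi')^{K(\xi)-j-1}$. This factor is at most $1$ if $\xi=\hat q_j$, since then $K(\xi)\ge j+1$. It is at most $1/2$ if $\xi>\hat q_j$, since then $K(\xi)\ge j+2$. Therefore
$$
\sum_\xi\nu(\xi)\xi^{j+1}\le\hat q_j\sum_{\xi\le\hat q_j}\nu(\xi)\xi^j+2\nu(\hat q_j)\hat q_j^{\,j+1}\le3\hat q_j\sum_\xi\nu(\xi)\xi^j ,
$$
which gives the second claim. \qed
\end{proof}

Against ordinal schemes we hide the party among decoy parties, whose members rank in the same manner but hardly care about the candidates they approve. Hiding a group in this way goes back to Boutilier et al.\ \cite{BCHLPS}. For the tight bound we make half of the parties larger than the real one. Then the real party does not stand out even when it happens to be sampled unusually often.

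\begin{lemma}
\label{hard}
Let $n\ge ms$. Let $H$ be an integer with $1\le H\le m/4$, and let $\omega\in(0,1]$, $z\ge1$ and $r>0$. If $H>1$, assume that $2Hz\omega\le1$. Suppose that an admissible sequence satisfies
$$
\prod_{j\ge0}q_j\ge\frac Hm
\qquad\textrm{and}\qquad
q_j\le rH\bigl(1+z^je^{-sz\omega}\bigr)\quad\textrm{for all } j\ge0 .
$$
Let $J$ be an $s$-lateral scheme, which is ordinal if $H>1$. Then
$$
\ratio(J)\le108\,r+\frac{72}{m\omega}.
$$
For $H=1$ this holds even if the infimum defining $\ratio(J)$ is restricted to profiles with scores in $\{0,1\}$.
\end{lemma}

\begin{proof}
We construct a random profile and compare the expected welfare of $J$ with that of range voting.

\textit{Step 1: the parameters.} If $H=1$, there is a single party $h^*$. It has mass $\omega$ and owns the candidate set $M_{h^*}=\{1,\dots,m-1\}$. Put $\gamma=1$.

If $H>1$, there are $2H$ parties. They own disjoint sets $M_h\subseteq\{1,\dots,m-1\}$, each of size
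$$
\Bigl\lfloor\frac{m-1}{2H}\Bigr\rfloor\ge\frac m{2H}-1\ge\frac m{4H}.
$$
Choose a uniformly random set $Q$ of $H$ parties. The parties in $Q$ have mass $\omega$ and the others have mass $z\omega$. The total mass is $H(1+z)\omega\le1$, whatever $Q$ is. Choose the real party $h^*$ uniformly from $Q$. Put $\gamma=1/2$.

In both cases let $X_a$, $a\in M$, be independent copies of the variable from Lemma \ref{prior}, independent of $Q$ and $h^*$. Put $Y_a=X_a$ for $a\in M_{h^*}$, and $Y_a=0$ otherwise.

\textit{Step 2: the voters.} Given the parameters, the voters are independent and identically distributed. A voter picks a favorite $f$ uniformly from $\{1,\dots,m-1\}$. Independently of this she joins at most one party, each with probability equal to its mass. A member of party $h$ draws a set $S\subseteq M_h$ by including each $a\in M_h$ independently with probability $X_a$. A voter without a party has $S=\emptyset$.

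Her score for $f$ is $1$. Her score for the candidates in $S\setminus\{f\}$ is $\gamma$ if her party is $h^*$, and $1/m$ otherwise. All other scores are $0$. Candidate $m$ always gets $0$, so the ballot lies in $V$. For $H=1$ all scores are $0$ or $1$.

Given the parameters, a voter's expected score for $a$ lies between $\gamma\omega Y_a$ and $\gamma\omega Y_a+3/m$. We have $\Pr[X_a=1]\ge H/(2m)$ and $|M_{h^*}|\ge m/(4H)$. So some $a$ has $Y_a=1$ with probability at least $1-e^{-1/8}>1/9$. Hence
\begin{equation}
\label{opt}
\E\bigl[\max_a\Wel(a,\mathbf u)\bigr]\ge n\gamma\omega/9 .
\end{equation}

\textit{Step 3: what the scheme knows.} Consider a component of $J$, and fix $s$ voters that include all those on whom it depends. Let $D$ record the party, the favorite and the set $S$ of each of these voters. If $H=1$, then $D$ determines their ballots. If $H>1$, it determines their weak orders. So the winner $A$ is a function of $D$ and of independent coin flips. Let $n_h$ be the number of members of party $h$ among the $s$ voters.

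The likelihood of $D$ is a function of $Q$ times a product of functions of the individual $X_a$. So, given $D$, the $X_a$ are independent of $(Q,h^*)$. Suppose that $a\in M_h$, that $n_h=j$, and that $\ell$ of these $j$ members have $a\in S$. The conditional law of $X_a$ is then the law of $X$ reweighted by
$$
X^\ell(1-X)^{j-\ell}=X^j\cdot\bigl((1-X)/X\bigr)^{j-\ell}.
$$
The last factor is nonincreasing in $X$, so it cannot raise the mean. Thus $\E[X_a\mid D]\le\E[X^{j+1}]/\E[X^j]\le6q_j$. Writing $\pi_h=\Pr[h^*=h\mid D]$, we obtain
\begin{equation}
\label{post}
\E[Y_a\mid D]\le6\pi_hq_{n_h}\le6r\bigl(H\pi_h+e^{-sz\omega}H\pi_hz^{n_h}\bigr).
\end{equation}

We claim that
\begin{equation}
\label{swap}
H\pi_h\le1\qquad\textrm{and}\qquad H\pi_hz^{n_h}\le\E[z^{n_{h^*}}\mid D].
\end{equation}
For $H=1$ both are equalities. Let $H>1$. Given $Q$ and $D$, the party $h^*$ is still uniform in $Q$. So $H\pi_h=\Pr[h\in Q\mid D]\le1$. The conditional probability of a given $Q$ is proportional to $\prod_{g\notin Q}z^{n_g}$. Exchanging two parties $h\ne g$ therefore gives
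$$
z^{n_h}\Pr[h\in Q,\ g\notin Q\mid D]=z^{n_g}\Pr[h\notin Q,\ g\in Q\mid D]\le z^{n_g}H\pi_g .
$$
Sum over $g\ne h$. Exactly $H$ parties lie outside $Q$, so the left side sums to $H\cdot H\pi_hz^{n_h}$. The right side sums to at most $H\,\E[z^{n_{h^*}}\mid D]$. This proves (\ref{swap}).

\textit{Step 4: the ratio.} The variable $n_{h^*}$ is binomial with parameters $s$ and $\omega$, so $\E[z^{n_{h^*}}]\le e^{sz\omega}$. Candidates owned by no party have $Y_a=0$. By (\ref{post}) and (\ref{swap}),
$$
\E[Y_A]\le6r\bigl(1+e^{-sz\omega}\E[z^{n_{h^*}}]\bigr)\le12r .
$$
The $s$ fixed voters contribute at most $s\le n/m$ to the welfare of $A$. Given the parameters, the other ballots are independent of $A$. Hence
$$
\E[\Wel(A,\mathbf u)]\le n\,(12\gamma\omega r+4/m).
$$
This holds for every component, and so for $J$. On each profile the expected welfare of $J$ is at least $\ratio(J)\max_a\Wel(a,\mathbf u)$. Taking expectations and using (\ref{opt}), we get $\ratio(J)\le108r+36/(\gamma m\omega)$. \qed
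\end{proof}

\begin{theorem}
\label{upper}
If $n\ge ms$, then $R(m,n,s)=O(F(m,s))$ and $R^{\mathbf O}(m,n,s)=O(G(m,s))$, with absolute constants. The first bound holds already on profiles with scores in $\{0,1\}$.
\end{theorem}

\begin{proof}
Let $\rho$ be $F(m,s)$ or $G(m,s)$, according to the case. Ratios are at most $1$, so we may assume $\rho\le1/16$. Since $\rho\ge1/m$, we then have $m\ge16$.

In the ordinal case, first apply Lemma \ref{hard} with $H=\lfloor\sqrt m\rfloor$, $\omega=1/(2H)$, $z=1$, $r=1/H$ and all $q_j=1$. This gives the known bound $R^{\mathbf O}=O(m^{-1/2})$. So in the ordinal case we may also assume $\rho\le1/(8\sqrt m)$.

\textit{Choice of the parameters.} Put
$$
r=4\rho,\qquad\omega=\frac1{8\rho m}\le\frac18,\qquad\lambda=s\omega .
$$
For integers $d\ge\lambda$ and $j\ge0$ put
$$
z_d=d/\lambda\ge1,\qquad y_{d,j}=1+z_d^{\,j}e^{-d}.
$$
Note that $sz_d\omega=d$. Let $H_d=1$ in the cardinal case and $H_d=\max\{1,\lfloor s/(2d)\rfloor\}$ in the ordinal case. In the latter case $H_d\le\max\{1,s/(2\lambda)\}=4\rho m$. So in both cases
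$$
\kappa_d/4\le H_d\le m/4\qquad\textrm{and}\qquad rH_d\le1/2 .
$$
Also, if $H_d>1$ then $2H_dz_d\omega=2H_dd/s\le1$.

Let $d$ be the least integer $d\ge\lambda$ with $rH_dy_{d,d}\ge1$. It exists because $y_{d,d}\to\infty$. We check that
\begin{equation}
\label{below}
rH_d\,y_{d,d-1}\le1 .
\end{equation}
Suppose first that $d-1\ge\lambda$. From $(d/(d-1))^{d-1}\le e$ we get $y_{d,d-1}\le y_{d-1,d-1}$. Since also $H_d\le H_{d-1}$, the minimality of $d$ gives (\ref{below}). Suppose next that $d-1<\lambda$. Then $z_d^{\,d-1}\le e$, so $y_{d,d-1}\le2$, and (\ref{below}) follows from $rH_d\le1/2$.

Write $H=H_d$ and $z=z_d$. Put $q_j=rHy_{d,j}$ for $j<d$ and $q_j=1$ for $j\ge d$. This sequence is admissible by (\ref{below}). By the choice of $d$ it satisfies $q_j\le rHy_{d,j}$ for all $j$. To apply Lemma \ref{hard} it remains to show that $\prod_jq_j\ge H/m$.

\textit{The product.} We have $y_{d,j}\ge1$ and $\prod_{j=1}^{d-1}z^je^{-d}=(z/e^2)^b\ge(z/8)^b$. Together with $r=4\rho$ and $H\ge\kappa_d/4$, this gives
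$$
\frac mH\prod_jq_j\ \ge\ m\rho^d\kappa_d^{\,d-1}\max\{1,z/8\}^b .
$$
So it is enough to prove
\begin{equation}
\label{need}
m\rho^d\kappa_d^{\,d-1}\ge\min\{1,8/z\}^b .
\end{equation}
Observe that $8/z=s/(d\rho m)$. By the definition of $\rho$, either $\rho\ge\varphi_d$ or $\rho\ge\psi_d$. If $\rho\ge\varphi_d$, then (\ref{need}) follows from the reversed form of (\ref{equiv}). If $\rho\ge\psi_d$ in the cardinal case, the left side of (\ref{need}) is at least $1$. If $\rho\ge\psi_d$ in the ordinal case, we substitute $\kappa_d=(8/z)\rho m$, and the left side becomes
$$
m^d\rho^{2d-1}(8/z)^{d-1}\ge(8/z)^{d-1}\ge\min\{1,8/z\}^b ,
$$
because $d-1\le b$.

Lemma \ref{hard} now bounds the ratio by $108r+72/(m\omega)=1008\rho$. In the cardinal case we used it only with $H=1$. \qed
\end{proof}

\section{Optimal $s$-Lateral Voting Schemes}
\label{pos}

We now show that the mechanisms of Section \ref{mech} match Theorem \ref{upper}. They all rely on one observation. If a lottery has small value, then a typical supporter of $a^*$ likes only a small part of it. Her ballot can therefore be used to raise the probability of $a^*$ by a large factor. In the three lemmas below the profile is fixed.

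\begin{lemma}
\label{quantile}
Let $p$ be a lottery, $\theta>0$, and $u$ a random ballot. With probability at least $w\,(1-v(p)/\theta)$ we have $T_\theta(p,u)(a^*)\ge p(a^*)/\theta$.
\end{lemma}

\begin{proof}
Let $\mu$ be the probability that $p$ gives to the set $\{a:u(a)\ge u(a^*)\}$. The conclusion holds whenever $\mu\le\theta$. Since $0\le u(a^*)\le1$ and $u(a^*)\mu\le\langle p,u\rangle$,
$$
\Pr[\mu\le\theta]\ge\E\bigl[u(a^*)(1-\mu/\theta)\bigr]\ge w-w\,v(p)/\theta .
$$
\qed
\end{proof}

The next lemma handles small samples. It may be very unlikely that the first $j$ batches all contain a supporter of $a^*$. We compensate by demanding a correspondingly larger value of $p_j$ on that event.

\begin{lemma}
\label{few}
Let $d\ge2$, $t\ge1$ and $0<x\le\min\{1,tw\}/8$. Put $\kappa=1$ for \textsc{Poll} and $\kappa=t$ for \textsc{Cut}. Define $\theta>0$ and $\theta_0,\dots,\theta_{d-1}$ by
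$$
m\theta^d\kappa^{d-1}=x^b,\qquad\theta_j=\theta/x^j .
$$
Then \textsc{Poll}, respectively \textsc{Cut} with thresholds $\theta_0,\dots,\theta_{d-2}$, has $\ratio(J,\mathbf u)\ge\theta/(2d)$.
\end{lemma}

\begin{proof}
Say that batch $j+1$ \emph{succeeds} if
$$
p_{j+1}(a^*)\ge\frac{p_j(a^*)}{\kappa\theta_j}
$$
and, in the case of \textsc{Poll}, also $c_{j+1}(a^*)>0$. Condition on the first $j$ batches, where $j\le d-2$. Suppose that they all succeeded and that $v(p_j)\le\theta_j/2$. We claim that batch $j+1$ succeeds with probability at least $x$.

\textit{Case 1, \textsc{Cut}.} By Lemma \ref{quantile}, each ballot $u$ of the batch satisfies $T_{\theta_j}(p_j,u)(a^*)\ge p_j(a^*)/\theta_j$ with probability at least $w/2$. One such ballot is enough, because $p_{j+1}$ is an average of $t$ lotteries. So the probability of success is at least $1-e^{-tw/2}\ge x$.

\textit{Case 2, \textsc{Poll}.} Write $c=c_{j+1}$. Let $B$ be the event that $c(a^*)>0$ and $\langle p_j,c\rangle\le\theta_jc(a^*)$. On $B$ the product $c_1(a^*)\cdots c_{j+1}(a^*)$ is positive. So $p_{j+1}(a^*)=p_j(a^*)c(a^*)/\langle p_j,c\rangle$, and the batch succeeds. Outside $B$ we have $c(a^*)\le\langle p_j,c\rangle/\theta_j$. Hence
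$$
\E[c(a^*)\mathbf 1_B]\ge tw-tw\,v(p_j)/\theta_j\ge tw/2 .
$$
Since $\E[c(a^*)^2]\le tw+(tw)^2$, the Cauchy--Schwarz inequality gives
$$
\Pr[B]\ge\frac{tw}{4(1+tw)}\ge x .
$$
This proves the claim.

Let $E_j$ be the event that the first $j$ batches succeed and that $v(p_l)\le\theta_l/2$ for all $l<j$. Let $\delta_j$ be the probability that $E_j$ holds and $v(p_j)>\theta_j/2$. The claim says that $\Pr[E_{j+1}]\ge x(\Pr[E_j]-\delta_j)$, that is,
$$
\frac{\delta_j}{x^j}\ge\frac{\Pr[E_j]}{x^j}-\frac{\Pr[E_{j+1}]}{x^{j+1}}\qquad(0\le j\le d-2).
$$
We have $\theta_0\cdots\theta_{d-1}=\theta^d/x^b=1/(m\kappa^{d-1})$. So on $E_{d-1}$,
$$
v(p_{d-1})\ge p_{d-1}(a^*)\ge\frac1{m\kappa^{d-1}\theta_0\cdots\theta_{d-2}}=\theta_{d-1}.
$$
Thus $\delta_{d-1}=\Pr[E_{d-1}]$. Adding up, we get $\sum_{j<d}\delta_j/x^j\ge\Pr[E_0]=1$. Finally
$$
\ratio(J,\mathbf u)=\frac1d\sum_{j<d}\E[v(p_j)]\ge\frac1d\sum_{j<d}\delta_j\frac{\theta_j}2\ge\frac\theta{2d}.
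$$
\qed
\end{proof}

When the sample is large enough to contain many supporters of $a^*$, we use the usual potential argument for multiplicative weights.

\begin{lemma}
\label{many}
Let $d\ge1$, $0<\omega\le w$ and $s\omega\ge4d$. Put $\beta=2m^{1/d}$, $\eta=\omega/4$ and $\theta=\eta/\beta$. Then \textsc{SoftPoll} has $\ratio(J,\mathbf u)\ge m^{-1/d}/4$, and \textsc{SoftCut} has $\ratio(J,\mathbf u)\ge\omega m^{-1/d}/16$.
\end{lemma}

\begin{proof}
Put $\bar v=\ratio(J,\mathbf u)=\frac1s\sum_{j<s}\E[v(p_j)]$ and $L=\ln(1+\beta)$. Then $L\ge1$ and $\ln m\le dL\le swL/4$.

For \textsc{SoftPoll}, let $Z_j=\sum_a\prod_{l\le j}(1+\beta u^l(a))$. Then $Z_0=m$ and $Z_{j+1}/Z_j=1+\beta\langle p_j,u^{j+1}\rangle$. So $\E[\ln Z_s]\le\ln m+\beta sw\bar v$. On the other hand $\ln(1+\beta\xi)\ge L\xi$ for $\xi\in[0,1]$. Keeping only the term $a=a^*$ of $Z_s$, we get $\E[\ln Z_s]\ge swL$. Hence $\beta\bar v\ge3L/4$, and $\bar v\ge1/(2\beta)$.

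For \textsc{SoftCut}, every step multiplies the probability of $a^*$ by at least $1/(1+\eta)$. When the event of Lemma \ref{quantile} occurs, the factor is at least $(1+\beta)/(1+\eta)$. Therefore
$$
0\ge\E[\ln p_s(a^*)]\ge-\ln m-s\eta+swL\,(1-\bar v/\theta).
$$
Both $\ln m$ and $s\eta$ are at most $swL/4$. Hence $\bar v\ge\theta/2$. \qed
\end{proof}

\begin{theorem}
\label{main}
For all $m\ge2$, $s\ge1$ and $n\ge ms$,
$$
R(m,n,s)=\Theta(F(m,s))\qquad\textrm{and}\qquad R^{\mathbf O}(m,n,s)=\Theta(G(m,s)),
$$
with absolute constants. The lower bounds hold for every $n$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{upper}. For the lower bounds let $\rho$ be $F(m,s)$ or $G(m,s)$, and choose $d$ with $\rho=\min\{\psi_d,\varphi_d\}$. If $d=1$, then $\rho=1/m$ and the uniform lottery is enough. So let $d\ge2$.

In each case below we choose a number $\omega$ and a mechanism, both independently of the profile. We use \textsc{Poll} or \textsc{SoftPoll} for $R$, and \textsc{Cut} or \textsc{SoftCut} for $R^{\mathbf O}$. The final scheme runs this mechanism with probability $1/2$ and uses $p_0$ otherwise. By (\ref{unif}), $p_0$ has value at least $1/(m\omega)$ when $w\le\omega$, and we will always have $1/(m\omega)\ge\rho/512$. So we only need to analyze the mechanism on profiles with $w\ge\omega$. Put $y=s/(d\rho m)$.

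\textit{Case 1, $d>s$.} In $\varphi_d$ the number $s/d<1$ appears with a nonnegative exponent, because $b\ge d-1$. So
$$
\rho\le m^{-(b+1)/(b+d)}\le m^{-2/3},
$$
where the last step is equivalent to $(d-2)(d-3)\ge0$. Take $\omega=m^{-1/3}$. Apply Lemma \ref{few} with $2$ in place of $d$, with $t=1$ and with $x=\omega/8$. The mechanism reads one ballot and has ratio at least $\frac14(x/m)^{1/2}\ge\rho/12$.

\textit{Case 2, $d\le s$ and $y\le1/64$.} Take $\omega=64/(\rho m)$, $t=\lfloor s/d\rfloor\ge s/(2d)$ and $x=4y$. Then $tw\ge32y$ and $32y\le1$, so Lemma \ref{few} applies. The mechanism reads at most $s$ ballots, and $\kappa\le\kappa_d$. By (\ref{equiv}),
$$
\theta^d=\frac{(4y)^b}{m\kappa^{d-1}}\ge4^b\rho^d .
$$
Thus $\theta\ge2^{d-1}\rho\ge d\rho$, and the ratio is at least $\rho/2$.

\textit{Case 3, $d\le s$ and $y>1/64$.} Take $\omega=512/(\rho m)$. Then $s\omega=512dy>8d$, so Lemma \ref{many} applies with $2d$ in place of $d$. In the cardinal case the ratio is at least $m^{-1/(2d)}/4\ge\psi_d/4\ge\rho/4$. In the ordinal case it is at least $32m^{-1-1/(2d)}/\rho$. This is at least $\rho$, since $\rho^2\le\psi_d^2\le m^{-1-1/(2d)}$.

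In all cases the final scheme has ratio at least $\rho/1024$. \qed
\end{proof}

It remains to read off the table in the introduction. For $k\ge2$ put
$$
(\sigma_k,\varepsilon_k)=\Bigl(1-\frac2k,\ \frac2{k+1}\Bigr)
\qquad\textrm{or}\qquad
(\sigma_k,\varepsilon_k)=\Bigl(\frac{k-2}{2k-2},\ \frac{k+2}{2k+2}\Bigr)
$$
in the cardinal and the ordinal case respectively.

\begin{corollary}
\label{cor}
Let $n\ge ms$ and $m\to\infty$.

(1) Fix $k\ge2$, and let $s=m^\sigma$ with $\sigma_k\le\sigma\le\sigma_{k+1}$. In either case the best ratio is $\Theta(m^{-\varepsilon})$, where $(\sigma,\varepsilon)$ lies on the segment from $(\sigma_k,\varepsilon_k)$ to $(\sigma_{k+1},\varepsilon_{k+1})$. The constants depend only on $k$. In particular,
$$
R=\Theta(s^{1/2}m^{-2/3})\ \textrm{ for } s\le m^{1/3},\qquad
R^{\mathbf O}=\Theta(s^{1/6}m^{-2/3})\ \textrm{ for } s\le m^{1/4}.
$$

(2) We have $R=\Omega(1)$ if and only if $s=\Omega(m\log m)$. We have $R^{\mathbf O}=\Omega(m^{-1/2})$ if and only if $s=\Omega(\sqrt m\log m)$.
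\end{corollary}

\begin{proof}
(1) We have $m^{-e_d(\sigma)}/d\le\varphi_d\le m^{-e_d(\sigma)}$, where in the two cases
$$
e_d(\sigma)=\frac{b+1-\sigma b}{b+d}
\qquad\textrm{and}\qquad
e_d(\sigma)=\frac{b+1-\sigma(b-d+1)}{b+d}.
$$
Expanding shows that $(b+d)(e_d(\sigma_k)-\varepsilon_k)$ equals
$$
\frac{(d-k)(d-k-1)}{k(k+1)}
\qquad\textrm{and}\qquad
\frac{(d-k)(d-k-1)}{2(k^2-1)}
$$
respectively. These are nonnegative for integers $d$ and vanish for $d\in\{k,k+1\}$. So $e_{k+1}$ is the least of the affine functions $e_d$ at both $\sigma_k$ and $\sigma_{k+1}$, and hence between them. Its values at these two points are $\varepsilon_k$ and $\varepsilon_{k+1}$. On this interval we also have $\varphi_{k+1}\le m^{-\varepsilon_{k+1}}\le\psi_{k+1}$. So the rate lies between $m^{-e_{k+1}(\sigma)}/(k+1)$ and $m^{-e_{k+1}(\sigma)}$, and Theorem \ref{main} gives the claim.

(2) In the cardinal case put $x=s/(dm)$. Then
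$$
\psi_d=m^{-1/d},\qquad\varphi_d=(x^b/m)^{1/(b+d)} .
$$
In the ordinal case put $x=s/(d\sqrt m)$. Then
$$
\sqrt m\,\psi_d=m^{-1/(4d-2)},\qquad\sqrt m\,\varphi_d=(x^{b-d+1}/\sqrt m)^{1/(b+d)} .
$$
In each line the first expression is $\Omega(1)$ exactly when $d=\Omega(\log m)$. For such $d$ the second expression is $(1+o(1))x^{1-o(1)}$, which is $\Omega(1)$ exactly when $x=\Omega(1)$. \qed
\end{proof}

\section{Discussion of Truthfulness and the Preference Assumption}
\label{dis}

Theorem \ref{upper} makes no use of incentives, so it also applies to truthful schemes. When voters only approve or disapprove of candidates, truthfulness costs at most a further constant factor.

\begin{theorem}
\label{truth}
In \textsc{Poll} and \textsc{SoftPoll}, a voter whose true scores lie in $\{0,1\}$ cannot gain by any false report in $V$. Consequently, if all scores are restricted to $\{0,1\}$ and $n\ge ms$, the best ratio of a truthful $s$-lateral scheme is $\Theta(F(m,s))$.
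\end{theorem}

\begin{proof}
Fix the sampled voters, the index $j$ and the other voters' ballots. The winner is drawn in proportion to nonnegative weights, or uniformly if all weights vanish. The weight of $a$ depends on the voter's report only through her score for $a$, and it is nondecreasing in that score. This remains true if she is sampled several times.

Let $S$ be the set of candidates for which her true score is $1$. Let $W_1$ and $W_0$ be the total weights of $S$ and of $M\setminus S$ under her true report. Any other report gives totals $W_1'\le W_1$ and $W_0'\ge W_0$.

\textit{Case 1, $W_1'+W_0'=0$.} Then $W_0=0$. Either $W_1>0$ and the true report gives her $1$, or $W_1=0$ and both reports give the uniform lottery.

\textit{Case 2, $W_1'+W_0'>0$.} The false report gives her $W_1'/(W_1'+W_0')$. If $W_1=0$ this is $0$. Otherwise it is at most $W_1/(W_1+W_0)$, which is what the true report gives.

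The cardinal schemes in Theorem \ref{main} are mixtures of these mechanisms with $p_0$. The matching upper bound on this domain is part of Theorem \ref{upper}. \qed
\end{proof}

With general scores, a voter is consulted by any of our schemes with probability at most $s/n$. So she gains at most $s/n$ by lying. For large electorates exact truthfulness limits ordinal schemes to $O(m^{-2/3})$ \cite{FM}, so the ordinal improvements in Theorem \ref{main} cannot be made exactly truthful.

Our positive results use Assumption \ref{ass} only through $0\le u\le1$ and inequality (\ref{unif}). They therefore hold whenever each voter's scores lie in $[0,1]$ and add up to at least $1$. This is the balanced class of \cite{EKPS}, which contains the unit-sum scores. For instance, $O(\sqrt m\log m)$ sampled rankings also give the ratio $\Omega(m^{-1/2})$ for unit-sum scores. We make no claim that the bounds are tight for that normalization.

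\section{Conclusion}

For $n\ge ms$ we determined, up to absolute constants, how much of the welfare of range voting can be obtained from $s$ cardinal ballots and from $s$ rankings. One ballot already forces the exponent $2/3$, with or without truthfulness. That exponent is the first term of two sequences: $\frac23,\frac24,\frac25,\dots$ for cardinal schemes and $\frac46,\frac58,\frac6{10},\dots$ for ordinal ones. We have not tried to optimize the constants, and we leave open the tight rates for electorates with fewer than $ms$ voters.

\begin{thebibliography}{99}

\bibitem{AFP} Anagnostides, I., Fotakis, D., Patsilinakos, P.: Metric-distortion bounds under limited information. arXiv:2107.02489 (2021)

\bibitem{BKP} Bhaskar, U., Kumar, G., Pyne, S.: Near optimal bounds on distortion with probabilistic cardinal information. arXiv:2612.18390 (2026)

\bibitem{BD} Bhattacharyya, A., Dey, P.: Sample complexity for winner prediction in elections. arXiv:1502.04354 (2015)

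\bibitem{BCHLPS} Boutilier, C., Caragiannis, I., Haber, S., Lu, T., Procaccia, A.D., Sheffet, O.: Optimal social choice functions: a utilitarian view. Artificial Intelligence 227 (2015)

\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)

\bibitem{CJMW} Cheng, Y., Jiang, Z., Munagala, K., Wang, K.: Group fairness in committee selection. ACM Transactions on Economics and Computation 8 (2020)

\bibitem{EKPS} Ebadian, S., Kahng, A., Peters, D., Shah, N.: Optimized distortion and proportional fairness in voting. In: Proc. EC 2022. arXiv:2205.15760

\bibitem{FGMP} Fain, B., Goel, A., Munagala, K., Prabhu, N.: Random dictators with a random referee: constant sample complexity mechanisms for social choice. In: Proc. AAAI 2019

\bibitem{FM} Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range voting. In: Proc. WINE 2014. arXiv:1307.1766

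\bibitem{FTZ} Fotakis, D., Tzamos, C., Zampetakis, M.: Mechanism design with selective verification. In: Proc. EC 2016

\bibitem{Gib73} Gibbard, A.: Manipulation of voting schemes: a general result. Econometrica 41 (1973)

\bibitem{Gib77} Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica 45 (1977)

\bibitem{JMW} Jiang, Z., Munagala, K., Wang, K.: Approximately stable committee selection. In: Proc. STOC 2020

\bibitem{Keh} Kehne, G.: Proportionality from sampled approvals. arXiv:2606.10446 (2026)

\bibitem{Lee} Lee, S.: Maximization of relative social welfare on truthful cardinal voting schemes. arXiv:1904.00538 (2019)

\bibitem{Sat75} Satterthwaite, M.A.: Strategy-proofness and Arrow's conditions: existence and correspondence theorems for voting procedures and social welfare functions. Journal of Economic Theory 10 (1975)

\end{thebibliography}

\end{document}
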